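\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\begin{frontmatter}
\title{Extremal $t$ processes: Local storm representations and a threshold for long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extremal $t$ process keeps tail dependence at arbitrarily large distances, so it is neither ergodic nor a storm process. We determine when its distributions on bounded sets force this defect. For Mat\'ern and exponential correlations they never do. For every $L$ there is a stationary storm process with a finite range of dependence whose law on each set of diameter at most $L$ is exactly the extremal $t$ law. The shortest possible range in $\R^p$ is $\exp(\Theta(L^p))$. For the Gaussian correlation and $p\geq2$, the law on an arbitrarily small ball already excludes every ergodic max-stable process. For bounded, radially decreasing spectral densities and $p\geq 2$, ergodic models matching the extremal $t$ law exist for all $L$ if and only if Krein's logarithmic integral converges. The proofs rest on percolation of the set where a spectral function is positive.
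\end{abstract}
\end{frontmatter}

\section{Introduction}

Opitz (2013) identified the extremal $t$ process as the max-stable limit of regularly varying elliptical processes. He constructed it from Gaussian fields, by a formula that contains the extremal Gaussian process of Schlather (2002). Its explicit distribution functions have made it a standard model for spatial extremes. His discussion also records its main weakness: two sites with uncorrelated Gaussian values have an extremal coefficient below $2$, so tail dependence does not fade with distance. The process is therefore not ergodic (Kabluchko and Schlather, 2010). Nor can it be written as a maximum of localized storms in the manner of Smith (1990); see Kabluchko (2009) and Wang and Stoev (2010). The usual remedy restricts each Gaussian field to an independent random set (Schlather, 2002; Davison and Gholamrezaee, 2012), which changes the distributions at short distances as well.

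Study regions are bounded, and composite likelihoods often use only nearby sites (Padoan et al., 2010). We therefore ask whether the weakness follows from the local distributions. Call a stationary max-stable process on $\R^p$ an \emph{$L$-local version} of the extremal $t$ process if the two have the same law on every set of diameter at most $L$. Our results hold for all degrees of freedom.
\begin{itemize}
\item For Mat\'ern correlations, and for $\exp(-|h|^\gamma)$ with $\gamma<2$, there are $L$-local versions with a finite range of dependence for every $L$. The logarithm of the optimal range is of order $L^p$ (Theorem~\ref{th:range}).
\item For a bounded, radially non-increasing spectral density $f$ and $p\geq2$, ergodic $L$-local versions exist for all $L$ if and only if $\int_1^\infty r^{-2}\log f(r)\,dr>-\infty$. Otherwise the local laws determine all dependence functions up to an error of order $e^{-cL^p}$. On the line, mixing versions always exist (Theorem~\ref{th:threshold}).
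\item For the Gaussian correlation and $p\geq2$, no $L$-local version is ergodic, however small $L$ is (Theorem~\ref{th:small}).
\end{itemize}

The mechanism is the truncation at zero in the construction of Opitz. Parts of a spectral function that are separated by a zero region of width $L$ can be turned into independent storms without changing any local law. For large $L$ the Gaussian field does not supply enough such regions. We show that, when the integral converges, the field can be rearranged so that they form closed walls while its local laws stay exactly Gaussian.

To our knowledge this question has not been studied. Approximation by moving maxima goes back to Deheuvels (1983), but it does not give equality in law. Strokorb et al.\ (2015) construct different max-stable processes with a common tail correlation function, a single bivariate summary. Three of our tools have close relatives. Benjamini et al.\ (2012) showed that $k$-wise independence does not determine whether percolation occurs, and Lemma~\ref{lem:indep} is a local and stationary construction of this kind. Changing a covariance outside a window is the idea of cut-off embedding (Gneiting et al., 2006; Bachmayr et al., 2018). Treating sign clusters of a Gaussian field as separate objects is familiar from Lupu (2016).

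Section 2 collects the background, Section 3 contains the results and their proofs, and Section 4 discusses consequences and limits.

We write $x^+=\max(x,0)$, and $1_B$ for the indicator of $B$. The symbol $|\cdot|$ denotes Euclidean norm, volume or cardinality. Constants $c,C>0$ may change from line to line and never depend on $L$. For $b>0$, the \emph{cells of side $b$} are $Q_k=b(k+[0,1)^p)$, $k\in\Z^p$. The \emph{neighbours} of $k$ are the $3^p$ indices $j$ with $\|j-k\|_\infty\leq1$.

\section{Extreme value theory and Gaussian fields}

\subsection{Max-stability}
Fix $\alpha>0$. All max-stable processes below are stationary and have margins $\exp(-z^{-\alpha})$. At sites $s_1,\dots,s_d$ the dependence function is
\[
M(\mathbf z)=-\log\Pp\big(Z(s_j)^\alpha\leq z_j,\ j=1,\dots,d\big),
\]
and the tail correlation function is $\lambda(h)=2-M_{0,h}(1,1)$. The indicators of $\{Z(0)\leq1\}$ and $\{Z(h)\leq1\}$ have covariance $e^{-2}(e^{\lambda(h)}-1)$. By the mean ergodic theorem, $\liminf_{|h|\to\infty}\lambda(h)>0$ excludes ergodicity.

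Let $D\subset\R^p$ be countable and dense, and let it contain the sites under consideration. There is a $\sigma$-finite exponent measure $\Lambda$ on $[0,\infty)^D$ with $M(\mathbf z)=\Lambda(y(s_j)^\alpha>z_j\text{ for some }j)$ (de Haan, 1984). For $T\subset D$, the law of $Z$ on $T$ determines $\Lambda(E)$ whenever $E$ depends only on $y|_T$ and $E\subset\{y|_T\neq0\}$. We have $\lambda(t-s)=\Lambda(y(s)>1,y(t)>1)$. The variables $Z(s)$ and $Z(t)$ are independent exactly when $\Lambda(y(s)>0,y(t)>0)=0$.

\subsection{Two spectral constructions}
Let $W$ be a stationary standard Gaussian field on $\R^p$ with continuous paths and correlation function $\rho(h)=\int e^{i\langle h,\omega\rangle}f(\omega)\,d\omega$. Put $m_\alpha=\E\, W^+(0)^\alpha$. From now on $Z$ is the extremal $t$ process
\[
Z(s)=m_\alpha^{-1/\alpha}\max_i V_iW_i(s),
\]
where $\{V_i\}\sim\mathrm{PRM}(\alpha v^{-\alpha-1}dv)$ and the $W_i$ are iid copies of $W$. Its exponent measure $\Lambda$ is the image of
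\[
\pi=m_\alpha^{-1}\alpha v^{-\alpha-1}dv\otimes\Pp
\]
under $(v,W)\mapsto vW^+$. Since $\rho(h)\to0$, the function $\lambda(h)$ tends to a limit $\lambda_\infty\in(0,1/2)$ (Opitz, 2013, Section 4).

A \emph{storm process}, or mixed moving maxima process, has the form
\begin{equation}\label{eq:storm}
Z'(s)=m_\alpha^{-1/\alpha}\max_iV_iF_i(s-x_i).
\end{equation}
Here $\{(V_i,x_i)\}\sim\mathrm{PRM}(\alpha v^{-\alpha-1}dv\,dx)$, and the $F_i$ are iid copies of a random function $F\geq0$ with $\E\int F^\alpha=m_\alpha$. Such a process is mixing, being a translation-equivariant function of a homogeneous marked Poisson process. If the support of $F$ always has diameter at most $R$, then $Z'$ has \emph{range} at most $R$: its restrictions to any two sets at distance greater than $R$ are independent.

\begin{definition}[Local versions]
A stationary max-stable process $Z'$ is an \emph{$L$-local version of order $d$} of $Z$ if both have the same law on every set of at most $d$ sites with diameter at most $L$. It is an \emph{$L$-local version} if this holds for all $d$. We write $M'$, $\lambda'$ and $\Lambda'$ for the quantities attached to $Z'$.
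\end{definition}

\subsection{Gaussian fields}
\subsubsection{Spectral densities}
We assume throughout that $f$ is of one of two types.
\begin{itemize}
\item It is \emph{tempered} if $f(\omega+\eta)\leq C(1+|\eta|)^\nu f(\omega)$ for some $C,\nu$ and all $\omega,\eta$.
\item It is \emph{monotone} if $f(\omega)=f_0(|\omega|)$ with $f_0$ bounded and non-increasing. We then define Krein's integral
\[
I(f)=\int_1^\infty \log\frac{f_0(0)}{f_0(r)}\,\frac{dr}{r^2}\in[0,\infty].
\]
\end{itemize}
The Mat\'ern correlations and $\exp(-|h|^\gamma)$ with $\gamma<2$ have densities comparable to a negative power of $1+|\omega|$, and are of both types. In either case the numbers $f_m=\sup_{m+[0,1)^p}f$, $m\in\Z^p$, are summable.

Let $\mathcal N$ denote white noise. For $\phi\in C_c^\infty$, the field $\phi*\mathcal N$ has spectral density $f_\phi=(2\pi)^{-p}|\hat\phi|^2$.

\subsubsection{Quoted results}
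We use Gaussian concentration for suprema, Anderson's inequality, and the shift inequality
\[
\Pp(\xi\in h+S)\geq e^{-\|h\|^2/2}\,\Pp(\xi\in S)
\]
for centred Gaussian $\xi$, symmetric $S$ and the Cameron--Martin norm (Bogachev, 1998). An independent Gaussian summand of a continuous Gaussian field has a continuous version. Symmetric convex events are positively correlated (Royen, 2014), and so are increasing events if $\rho\geq0$ (Pitt, 1982).

Since $f$ has mass in every neighbourhood of the origin, the Cameron--Martin space of $W$ contains a function that is positive on any given compact set. Hence $W\geq1$ on that set with positive probability, and likewise $W\leq-1$.

Three further results are needed.

\emph{Levinson's theorem} (Koosis, 1988, Chapter VII). Let $\mu$ be a finite complex measure on $\R$ with $\int_1^\infty r^{-2}\log\big(1/|\mu|(\{|x|>r\})\big)\,dr=\infty$. If its Fourier transform vanishes on an interval, then $\mu=0$.

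\emph{The Peierls bound.} Suppose that any $n$ distinct sites of $\Z^2$ are all bad with probability at most $\epsilon^n$. Then two given sites are joined by a nearest-neighbour path of good sites, except with probability at most $C\epsilon$. Indeed, by planar duality, failure produces for some $n\geq1$ a self-avoiding path of $n$ bad sites, with diagonal steps allowed, that starts within distance $n$ of one of the two. There are at most $2(2n+1)^28^n$ such paths.

\emph{The near-critical window} (Muirhead and Vanneuville, 2020). Let $Y=q*\mathcal N$ on $\R^2$, where $q\geq0$ is a nonzero radial Schwartz function. There is $c_1>0$ such that, with probability tending to $1$ as $b\to\infty$, the set $\{Y\geq-b^{-c_1}\}$ contains a path joining the short sides of a $3b\times b$ rectangle.

The following estimate is in the spirit of Molchanov and Stepanov (1983).

\begin{lemma}[Exceptional cells]\label{lem:cells}
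Let $b\geq1$, let $T\subset\Z^p$ be finite, and put $\mu_b=\E\sup_{Q_0}W$. Let $W_0$ be a continuous centred stationary Gaussian field with spectral density at most $f$. Then $\mu_b\leq C\sqrt{\log 2b}$ and, with constants depending only on $f$,
\begin{align}
\Pp\Big(\sup_{Q_k}W_0>\mu_b+u\ \text{ for all }k\in T\Big)&\leq e^{-cu^2|T|}\qquad(u\geq0),\label{eq:high}\\
\Pp\big(W\leq0\text{ on }Q_k\ \text{ for all }k\in T\big)&\leq e^{-cb^p|T|}.\label{eq:void}
\end{align}
\end{lemma}
\begin{proof}
We have $f(\omega)\leq\sum_mf_me^{p-|\omega-m|^2}$. For any points $s_k\in Q_k$ this gives
\[
\mathrm{Var}\sum_{k\in T}W_0(s_k)\leq C\sum_{j,k\in T}e^{-|s_j-s_k|^2/4}\leq C|T|.
\]
The sum $\sum_{k\in T}\sup_{Q_k}W_0$ is the supremum of these Gaussian variables. So it exceeds its mean by $u|T|$, or falls below it by $u|T|$, with probability at most $e^{-cu^2|T|}$ each. Its mean is at most $\mu_b|T|$ by Jensen's inequality, which proves \eqref{eq:high}.

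For \eqref{eq:void}, divide each cell into $\lfloor b\rfloor^p$ equal cells and use the lower deviation bound with $W_0=W$ and $u=\mu_1>0$. The bound on $\mu_b$ follows from concentration on $\lceil b\rceil^p$ unit cubes.
\end{proof}

\section{Main results}

Two points of $\{X>0\}$ belong to the same \emph{$L$-cluster} of a continuous function $X$ if a finite chain in this set joins them with steps of length at most $L$. As the set is open, the steps can be taken shorter than $L$. We write $\Gamma_x$ for the cluster of $x$, and set $\Gamma_x=\emptyset$ if $X(x)\leq0$.

We first turn clusters into storms. The normalization is the usual one for moving maxima representations (cf.\ Dombry and Kabluchko, 2017). Here and below, $d=\infty$ means all finite orders.

\begin{lemma}[Storms from clusters]\label{lem:storm}
Let $X$ be a continuous stationary field with the same law as $W$ on every set of at most $d$ sites with diameter at most $L$. Suppose that its $L$-clusters are almost surely bounded. Then \eqref{eq:storm} with
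\[
F=|\Gamma_0|^{-1/\alpha}X^+1_{\Gamma_0}\qquad(F=0\text{ if }\Gamma_0=\emptyset)
\]
is an $L$-local version of order $d$, and $\lambda'(h)\leq C\,\Pp(h\in\Gamma_0)^{1/2}$.
\end{lemma}
\begin{proof}
By stationarity, $F(\cdot-x)$ has the law of $|\Gamma_x|^{-1/\alpha}X^+1_{\Gamma_x}$. Integrating over $x$, one cluster at a time, gives
\[
m_\alpha M'(\mathbf z)=\int\E\max_j\frac{F(s_j-x)^\alpha}{z_j}\,dx
=\E\sum_\Gamma\max_j\frac{X^+(s_j)^\alpha1_\Gamma(s_j)}{z_j}.
\]
If the sites have diameter at most $L$, all those with $X(s_j)>0$ lie in one cluster. The right side is then $\E\max_jX^+(s_j)^\alpha/z_j$, which equals $m_\alpha M(\mathbf z)$ for at most $d$ sites. The same formula gives $m_\alpha\lambda'(h)\leq\E[X^+(0)^\alpha;\,h\in\Gamma_0]$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

If $X$ is only stationary under $b\Z^p$, we apply the lemma to $X(\cdot+U)$ with $U$ independent and uniform on $Q_0$. The next lemma hides any sufficiently sparse random set inside a set that is locally indistinguishable from independent percolation.

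\begin{lemma}[Locally independent sets]\label{lem:indep}
Let $\ell,n\geq1$ and $0<\delta\leq1/2$. Let $\mathcal S$ be the family of nonempty sets $S\subset\Z^p$ with $|S|\leq n$ and $\|\cdot\|_\infty$-diameter less than $\ell$. Put
\begin{equation}\label{eq:eps}
\epsilon=\big(\delta/(8(2\ell)^p)\big)^n .
\end{equation}
For every stationary random set $A\subset\Z^p$ with $\Pp(0\in A)\leq\epsilon$, there is a stationary random set $A'\supset A$ whose indicators are iid Bernoulli$(\delta)$ on each $S\in\mathcal S$.
\end{lemma}
\begin{proof}
Put $a(T)=\Pp(A\cap T=\emptyset)$. For $T\in\mathcal S$ we have $0\leq1/a(T)-1\leq2n\epsilon$. M\"obius inversion gives translation-invariant coefficients $\kappa(S)$ with
\[
\frac1{a(T)}=1+\sum_{\emptyset\neq S\subset T}\kappa(S),\qquad|\kappa(S)|\leq2^{n+1}n\epsilon\leq8^n\epsilon .
\]
Translations by $2\ell\Z^p$ split $\mathcal S$ into $J\leq(2\ell)^{pn}$ orbits. No $T\in\mathcal S$ meets two members of one orbit.

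Define a random set $A''$, independent of $A$, as follows. Choose an orbit uniformly. On each member $S$ of it, independently, give the indicators $x\in\{0,1\}^S$ the law
\[
\prod_{k\in S}\delta^{x_k}(1-\delta)^{1-x_k}+J\kappa(S)(1-\delta)^{|S|}(-1)^{\sum_kx_k}.
\]
Use independent Bernoulli$(\delta)$ indicators at all other sites. The displayed expression is a probability law because $J|\kappa(S)|\leq\delta^n$, and its proper marginals are iid Bernoulli$(\delta)$. The set $A''$ is stationary, since translations permute the orbits.

Let $T\in\mathcal S$. Given the orbit, $A''$ avoids $T$ with probability $(1-\delta)^{|T|}(1+J\kappa(S))$ if the orbit has a member $S\subset T$, and with probability $(1-\delta)^{|T|}$ otherwise. The average over orbits is $(1-\delta)^{|T|}/a(T)$. Hence $A'=A\cup A''$ avoids each $T\in\mathcal S$ with probability $(1-\delta)^{|T|}$. These probabilities determine its law on each member of $\mathcal S$.
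\end{proof}

We use this to push a Gaussian field down along prescribed walls without changing its local laws.

\begin{lemma}[Walls]\label{lem:walls}
Let $L\geq\sqrt p$, $b\geq1$, $H\geq0$ and $d\leq\infty$. Assume that:
\begin{itemize}
\item $\phi\in C_c^\infty$ is nonnegative, nonzero and supported in $[-b,b]^p$;
\item $\xi=\int_{Q_0}\phi(\cdot-x)\,\mathcal N(dx)+\xi^0$, where $\xi^0$ is an independent centred Gaussian field, possibly zero, that vanishes outside $(-b,2b)^p$;
\item for iid copies $\xi_k$ of $\xi$ and an independent centred stationary Gaussian field $W_0$, possibly zero, the field $\widetilde W=W_0+\sum_k\xi_k(\cdot-bk)$ is stationary with covariance $\rho(h)$ for $|h|\leq L$.
\end{itemize}
Define $\epsilon$ by \eqref{eq:eps} with
\[
\ell=\lceil L/b\rceil+3,\qquad n=\min(3^pd,\ell^p),\qquad\delta=\exp\big(-C(1+H)^2b^p\big),
\]
where $C$ is large enough in terms of $f$ and $\phi$. Let $A\subset\Z^p$ be stationary and independent of $W_0$, with $\Pp(0\in A)\leq\epsilon$. Then there is a continuous field $X$, stationary under $b\Z^p$, such that:
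\begin{itemize}
\item[(i)] $X$ has the law of $W$ on every set of at most $d$ sites with diameter at most $L$;
\item[(ii)] $X\leq W_0-H$ on $Q_k$ whenever all neighbours of $k$ lie in $A$.
\end{itemize}
\end{lemma}
\begin{proof}
The field $\widetilde W$ agrees locally in law with $W$, so it and its summands are continuous. Let $u$ be a median of $\sup_{[0,1]^p}|W|$. By Anderson's inequality, $|\xi|\leq u$ on any given unit cube with probability at least $1/2$. Royen's inequality then gives $\Pp(\|\xi\|_\infty\leq u)\geq2^{-\lceil3b\rceil^p}$.

The function $\zeta=\int_{Q_0}\phi(\cdot-x)\,dx$ has Cameron--Martin norm at most $b^{p/2}$ with respect to $\xi$, and $\sum_k\zeta(\cdot-bk)=\int\phi$. Put
\[
G=\{g:\|g+t\zeta\|_\infty\leq u\},\qquad t=\frac{H+3^pu}{\int\phi}.
\]
The shift inequality yields $\Pp(\xi\in G)\geq\delta$. So the law of $\xi$ can be written as $\delta P_1+(1-\delta)P_0$, with probability measures $P_0,P_1$ and $P_1(G)=1$.

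Take $A'$ from Lemma~\ref{lem:indep}. Given $A'$, draw the $\xi'_k$ independently, from $P_1$ if $k\in A'$ and from $P_0$ otherwise. Do all this independently of $W_0$, and set $X=W_0+\sum_k\xi'_k(\cdot-bk)$.

On $Q_k$, only the neighbours of $k$ contribute to the sum. The sites in (i) therefore involve a set of indices $S\in\mathcal S$. On this set the $\xi'_k$ are iid copies of $\xi$, which proves (i). In (ii), all $3^p$ contributing terms lie in $G$, so their sum is at most $3^pu-t\int\phi=-H$.
\end{proof}

We can now remove the long-range dependence altogether. For the converse statements, we consider the countably many open balls $B$ with centre in $D$ and rational radius at most $L/2$. We write $E_B=\{y:y>0\text{ on }B\cap D\}$.

\begin{theorem}[Finite range of dependence]\label{th:range}
Let $f$ be tempered. For every $L>0$, the extremal $t$ process has an $L$-local version that is a storm process with finite range. Let $R(L)$ be the infimum of the ranges of all $L$-local versions. There are constants depending only on $f$ such that, for all large $L$,
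\[
e^{cL^p}\leq R(L)\leq e^{CL^p}.
\]
\end{theorem}
\begin{proof}
We may assume $L\geq2\sqrt p$.

\emph{A Gaussian field with finite range.} Since $f(\omega)\geq c(1+|\omega|)^{-\nu}$, there is a nonzero $\phi\geq0$ in $C_c^\infty([-1,1]^p)$ with $f_\phi\leq f/2$. Let $\rho_1$ be the covariance with spectral density $f_1=f-f_\phi$.

Take a smooth $\psi$ supported in the unit ball with $\int\psi^2=1$, and put $\chi(h)=\int\psi(x)\psi(x+h)\,dx$. Take a smooth even $\theta$ that equals $1$ on the unit ball and vanishes for $|x|\geq2$. For large $a\geq1$ define
\[
g(x)=\theta(x)\Big(\frac1{\chi(x/a)}-1\Big)=\int e^{i\langle x,\eta\rangle}\,\tilde g(\eta)\,d\eta .
\]
As $a\to\infty$, $g$ and all its derivatives tend uniformly to $0$, so $\int|\tilde g(\eta)|(1+|\eta|)^\nu d\eta\to0$. Because $f$ is tempered, we can fix $a$ such that, for all $L\geq1$ and all $\omega$,
\[
\int f_1(\omega-\eta/L)\,|\tilde g(\eta)|\,d\eta\leq f(\omega)/2\leq f_1(\omega).
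\]
Thus $\rho_2(h)=\rho_1(h)(1+g(h/L))$ has a nonnegative spectral density.

Put $b=aL$, and let $\xi^0$ have the covariance
\[
\rho_2(s-t)\;b^{-p}\int_{Q_0}\psi\Big(\frac{s-x}b\Big)\psi\Big(\frac{t-x}b\Big)\,dx ,
\]
which is a product of two covariances. The sum of its independent translates has covariance $\rho_2(h)\chi(h/b)$, and this equals $\rho_1(h)$ for $|h|\leq L$. The assumptions of Lemma~\ref{lem:walls} hold with $W_0=0$.

\emph{Upper bound.} Apply that lemma with $H=0$ and $d=\infty$. Then $\ell=4$, $n=4^p$ and $\epsilon\geq e^{-CL^p}$. Put $r=\lceil3p/\epsilon\rceil$, let $U$ be uniform on $\{0,\dots,r-1\}^p$, and take
\[
A=\{k:(k_i-U_i)\bmod r\in\{0,1,2\}\text{ for some }i\}.
\]
We obtain $X\leq0$ on the middle layer of each wall. That layer has width $b\geq L$, so no chain crosses it. All clusters therefore have diameter at most $\sqrt p\,rb\leq e^{CL^p}$, and Lemma~\ref{lem:storm} gives the required version.

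\emph{Lower bound.} We first recover the scale $v$ from the values on a ball $B$. The covariance $\rho$ is strictly positive definite. Gram--Schmidt orthonormalization of the $W(t)$, $t\in B\cap D$, therefore gives finite linear combinations $l_i(W)$ that are iid standard normal. By the law of large numbers, $\limsup_m m^{-1}\sum_{i\leq m}l_i(y)^2=v^2$ for $\pi$-almost all $(v,W)$ with $y=vW^+\in E_B$.

Now take cells of side $b=L/(2\sqrt p)$ and put $K_j=Q_{je_1}$. Let $\sigma_j(y)$ be the scale recovered from the first ball $B\subset K_j$ with $y\in E_B$, or $0$ if there is none. Under $\pi$, $\sigma_j$ equals $v$ unless $W\leq0$ on $K_j$. That event has probability $q\leq e^{-cL^p}$ by \eqref{eq:void}. The set $K_j\cup K_{j+1}$ has diameter at most $L$, so every $L$-local version satisfies
\[
m_\alpha\Lambda'(\sigma_0>1)=1-q,\qquad m_\alpha\Lambda'(\sigma_j>1,\ \sigma_{j+1}\leq1)\leq q.
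\]
Hence $\Lambda'(\sigma_0>1,\sigma_m>1)>0$ whenever $m+1<1/q$. For such $m$ there are $s\in K_0$ and $t\in K_m$ with $Z'(s)$ and $Z'(t)$ dependent. The range is thus at least $(1/q-3)b$.
\end{proof}

When Krein's integral diverges, no rearrangement is possible. A spectral function of any local version is then forced to follow one Gaussian field along a whole cluster.

\begin{lemma}[Continuation]\label{lem:cont}
Let $f$ be monotone with $I(f)=\infty$, and let $Z'$ be an $L$-local version. Fix $s\in D$ and $u>0$. On $\{y(s)>u\}$ there is a measurable map from $y$ to a continuous function $\hat y$ such that:
\begin{itemize}
\item[(i)] the law of $\hat y$ under $\Lambda'$ is that of $vW$ under $\pi$ restricted to $\{vW(s)>u\}$;
\item[(ii)] $\Lambda'$-almost everywhere, $y(t)=\hat y(t)^+$ for all $t\in D$ at distance less than $L$ from the $L$-cluster of $s$ for $\hat y$.
\end{itemize}
\end{lemma}
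\begin{proof}
We first show that the values of $W$ on a ball $B$ determine $W$ linearly. Let $g\in L^2(f\,d\omega)$ be such that the Fourier transform of $gf$ vanishes on $B$. Take a nonzero $\psi\in C_c^\infty$ supported close to the origin. The Fourier transform of $\mu=gf\hat\psi\,d\omega$ vanishes on a smaller concentric ball. By the Cauchy--Schwarz inequality,
\[
|\mu|(\{|\omega|>r\})\leq Cf_0(r)^{1/2}.
\]
On a line through the centre of $B$, this transform is the Fourier transform of a measure on $\R$ with the same tail bound. By Levinson's theorem it vanishes on every such line. So $\mu=0$. Since $\hat\psi\neq0$ almost everywhere, $gf=0$.

Consequently each $W(t)$ is an almost sure limit of finite linear combinations of the values of $W$ on $B\cap D$. Let $\hat y_B(t)$, $t\in D$, be the same limit applied to $y$, and $0$ if it does not exist. By linearity, $\hat y_B=vW$ for $\pi$-almost all $(v,W)$ with $y=vW^+\in E_B$. The following statements therefore hold $\Lambda$-almost everywhere:
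\begin{align}
y(t)&=\hat y_B(t)^+&&\text{on }E_B,&&\text{if }\operatorname{diam}(B\cup\{t\})\leq L,\label{eq:c1}\\
\hat y_B&=\hat y_{B'}&&\text{on }E_B\cap E_{B'},&&\text{if }\operatorname{diam}(B\cup B')\leq L.\label{eq:c2}
\end{align}
Each involves only coordinates in a set of diameter at most $L$, on which $y$ is nonzero. There are countably many of them, so they all hold $\Lambda'$-almost everywhere too.

In the same way, almost every $y$ with $y(s)>u$ lies in $E_B$ for all small balls $B$ centred at $s$. Let $\hat y$ be the common value of these $\hat y_B$. It depends only on the values of $y$ near $s$, and equals $vW$ under $\pi$. This proves (i), and shows that $\hat y$ extends continuously.

For $t$ as in (ii), there are balls $B_0,\dots,B_m$ on which $\hat y>0$, with $\operatorname{diam}(B_i\cup B_{i+1})\leq L$ and $\operatorname{diam}(B_m\cup\{t\})\leq L$. We may take $B_0$ centred at $s$ and so small that $y\in E_{B_0}$ and $\hat y_{B_0}=\hat y$. Suppose that $y\in E_{B_i}$ and $\hat y_{B_i}=\hat y$. Then \eqref{eq:c1} gives $y\in E_{B_{i+1}}$, and \eqref{eq:c2} gives $\hat y_{B_{i+1}}=\hat y$. Induction and a last use of \eqref{eq:c1} prove (ii).
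\end{proof}

Together, the lemmas locate the exact threshold.

\begin{theorem}[Threshold for long-range dependence]\label{th:threshold}
Let $f$ be monotone.
\begin{itemize}
\item[(a)] Suppose that $p=1$ or $I(f)<\infty$. For every $L>0$, the extremal $t$ process has an $L$-local version that is a storm process with compactly supported storms. In particular, this version is mixing.
\item[(b)] Suppose that $p\geq2$ and $I(f)=\infty$. Every $L$-local version satisfies, at arbitrary sites $s_1,\dots,s_d\in\R^p$,
\begin{equation}\label{eq:rigid}
|M'(\mathbf z)-M(\mathbf z)|\leq C\,d\,e^{-cL^p}\sum_{j=1}^dz_j^{-1},
\end{equation}
with constants depending only on $f$ and $\alpha$. For all large $L$, no $L$-local version is ergodic.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $p=1$. The field $W$ is ergodic, and it is negative on $[-L,L]$ with positive probability. Its $L$-clusters are therefore bounded, and Lemma~\ref{lem:storm} applies with $X=W$.

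Now let $I(f)<\infty$ and $L\geq\sqrt p$. We find $\phi$ by the method of Ingham (1934). Put
\[
w(r)=\tfrac12\log\frac{f_0(0)}{f_0(\sqrt p\,r)},\qquad t_k=\inf\{r\geq1:w(r)\geq k\}\quad(k\geq1).
\]
Then $\sum_k1/t_k\leq\int_1^\infty w(r)r^{-2}dr<\infty$. The sum of independent uniform variables on $[-e/t_k,e/t_k]$ has a smooth, compactly supported density. Its Fourier transform at $t$ is a product of factors of modulus at most $1$. For $|t|\geq1$, at least $w(|t|)-1$ of them have modulus at most $1/e$. A small multiple $\phi$ of the $p$-fold tensor product of this density thus satisfies $f_\phi\leq f$.

We can therefore write $W=W_0+\phi*\mathcal N$ with independent summands. Lemma~\ref{lem:walls} applies with $\xi^0=0$ and a fixed $b\geq1$ determined by the support of $\phi$. Here we need $d=\infty$, but the argument works for any $d$.

Call the cells of side $\ell b$ \emph{blocks}, and note that $\ell b\geq L$. Fix $\beta>0$. Choose $u$ with $3^pe^{-cu^2}=4^{-p-2\beta}$, where $c$ is the constant of \eqref{eq:high}, and put $H=\mu_{\ell b}+u$. This determines $\epsilon$. For $j\geq1$ define
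\[
r_j=\lceil2^jp(j+3)\ell/\epsilon\rceil,\qquad
A_j=\{k:(k_i-U_{j,i})\bmod r_j<(j+3)\ell\text{ for some }i\},
\]
with independent $U_j$ uniform on $\{0,\dots,r_j-1\}^p$. The stationary set $A=\bigcup_jA_j$ satisfies $\Pp(0\in A)\leq\epsilon$. Let $X$ be the resulting field. Every wall of $A_j$ contains $j$ consecutive layers of blocks on which $X\leq W_0-H$.

Suppose that a chain in $\{X>0\}$ leads from $Q_0$ out of the cube $[-3br_j,3br_j]^p$. Before it first leaves the cube, it crosses such a stack of $j$ layers. Successive points of the chain lie in neighbouring blocks. So there is a self-avoiding path of $j$ neighbouring blocks, starting at a block that meets the cube, with $\sup W_0>H$ on each. By \eqref{eq:high}, this has probability at most
\[
Cr_j^p\,3^{pj}e^{-cu^2j}\leq C(\ell/\epsilon)^p\,4^{-2\beta j},
\]
where we used $r_j\leq C4^j\ell/\epsilon$. After the uniform shift of $X$, it follows that
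\begin{equation}\label{eq:tail}
\Pp(\operatorname{diam}\Gamma_0>x)\leq C(\ell/\epsilon)^{p+2\beta}x^{-2\beta}\qquad(x>0).
\end{equation}
By stationarity all clusters are bounded, and Lemma~\ref{lem:storm} completes the proof of (a).

(b) We may assume $L\geq2\sqrt p$, since $|M'-M|\leq\sum_jz_j^{-1}$ in any case. For two sites $s,t$, let $N(s,t)$ be the event that $W(s)>0$ and $t$ has distance at least $L$ from the $L$-cluster of $s$ for $W$.

By isotropy we may place $s$ and $t$ on the first axis. Consider the cells of side $L/(2\sqrt p)$ indexed by $\Z^2\times\{0\}^{p-2}$, and call a cell bad if $W\leq0$ on it. Points in neighbouring cells are at distance less than $L$. So $N(s,t)$ cannot occur if a path of good cells joins the cell of $s$ to that of $t$. By \eqref{eq:void} and the Peierls bound,
\[
\Pp(N(s,t))\leq Ce^{-cL^p}\quad\text{uniformly in }s,t.
\]

Now decompose according to the first exceedance:
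\[
M'(\mathbf z)=\sum_{j=1}^d\Lambda'\big(y(s_j)^\alpha>z_j,\ y(s_k)^\alpha\leq z_k\text{ for all }k<j\big).
\]
In term $j$, apply Lemma~\ref{lem:cont} at $s_j$ with $u=z_j^{1/\alpha}$. By part (i) of that lemma, replacing $y$ by $\hat y^+$ gives the corresponding term of $M(\mathbf z)$. By part (ii), the error is at most
\[
\sum_{k<j}\frac{\E[W^+(s_j)^\alpha;\,N(s_j,s_k)]}{m_\alpha z_j}\leq Cd\,e^{-cL^p}z_j^{-1}.
\]
This proves \eqref{eq:rigid}. In particular $\liminf_{|h|\to\infty}\lambda'(h)\geq\lambda_\infty-Ce^{-cL^p}$, which is positive for large $L$.
\end{proof}

The exponential scale in Theorem~\ref{th:range} is the cost of preserving all orders at once. For the fixed orders used in composite likelihoods, a polynomial scale suffices.

\begin{corollary}[Local versions of fixed order]\label{cor:order}
Let $f$ be tempered, or monotone with $I(f)<\infty$. For all finite $d\geq2$ and $\beta>0$ there is a constant $C$ with the following property. For each $L\geq2$, some storm process is an $L$-local version of order $d$ and satisfies
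\[
\lambda'(h)\leq L^C|h|^{-\beta}\qquad(h\neq0).
\]
\end{corollary}
\begin{proof}
In both cases there is a $\phi$ with $f_\phi\leq f$, so the construction in Theorem~\ref{th:threshold}(a) applies. Now $b$ and $n\leq3^pd$ are bounded, $\ell\leq CL$, and $H\leq C\sqrt{\log L}$ by Lemma~\ref{lem:cells}. Thus $\delta\geq L^{-C}$ and $\ell/\epsilon\leq L^C$. Combine \eqref{eq:tail} with Lemma~\ref{lem:storm}.
\end{proof}

Theorem~\ref{th:threshold}(b) excludes ergodicity only for large $L$. For the Gaussian correlation, the set $\{W>0\}$ is critical for percolation in the plane. We show that jumps of any positive length make it supercritical.

\begin{theorem}[Arbitrarily small windows]\label{th:small}
Let $p\geq2$ and $\rho(h)=\exp(-|h|^2/2)$. For every $L>0$ there is a constant $c_L>0$ such that every $L$-local version of the extremal $t$ process satisfies $\lambda'(h)\geq c_L$ for all $h\in\R^p$. In particular, none is ergodic.
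\end{theorem}
\begin{proof}
In this proof $L$ is fixed and constants may depend on it. The density $f$ is monotone with $I(f)=\infty$. Lemma~\ref{lem:cont} gives
\begin{equation}\label{eq:lower}
m_\alpha\lambda'(t-s)\geq\Pp\big(W(s)>1,\ W(t)>1,\ s\text{ and }t\text{ lie in one }L\text{-cluster of }W\big).
\end{equation}
We restrict $W$ to a plane through $s$ and $t$, where $W=q*\mathcal N$ with $q(x)$ proportional to $e^{-|x|^2}$. Put $r=L/4$, and for a field $Y$ let $Y^*(x)$ be its supremum over the disc of radius $r$ about $x$. Along a continuous path in $\{W^*>0\}$, we find a chain in $\{W>0\}$ with steps at most $3r<L$.

\emph{Crossing one rectangle.} Let $\psi$ be a smooth radial probability density supported in the disc of radius $r$. Apply the theorem of Muirhead and Vanneuville to $W*\psi$, and put $\tau=b^{-c_1}$. With probability tending to $1$ as $b\to\infty$, the set $\{W*\psi\geq-\tau\}$ crosses a $3b\times b$ rectangle lengthwise.

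If $W*\psi(x)\geq-\tau$ and $W^*(x)\leq\tau$, then $|W|*\psi(x)\leq3\tau$. Choose linearly independent smooth functions $\psi_1,\dots,\psi_m$ with $|\psi_i|\leq\psi$, where $c_1(m-2)>4$. At such a point $x$, the nondegenerate Gaussian vector $(W*\psi_i(x))_{i\leq m}$ has norm at most $C\tau$. With probability tending to $1$, the gradients of its components are bounded by $b$ on the rectangle. The vector then has norm at most $C\tau$ at some point of a grid of mesh $\tau/b$. This has probability at most $Cb^4\tau^{m-2}\to0$. Hence $\{W^*>\tau\}$ crosses the rectangle with probability tending to $1$.

\emph{Decoupling.} Let $\theta$ be the cutoff function from the proof of Theorem~\ref{th:range}. Write $W=W_1+W_2$ with $W_1=(q\,\theta(\cdot/b))*\mathcal N$. The field $W_1$ has range at most $4b$. For large $b$, the spectral density of $e^{b^2/4}W_2$ is bounded by the probability density proportional to $(1+|\omega|)^{-6}$. So \eqref{eq:high} applies to $\pm e^{b^2/4}W_2$ with constants independent of $b$.

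Take cells of side $b\geq r$. Call a cell good if both of the following hold:
\begin{itemize}
\item $\{W_1^*>\tau/2\}$ crosses lengthwise each of the four $3b\times b$ rectangles that form the ring around the cell;
\item $|W_2|\leq\tau/2$ on the $5b\times5b$ square centred on the cell.
\end{itemize}
The second condition holds with probability tending to $1$ by \eqref{eq:high}. By the previous step, so does the first.

Among any $n$ bad cells, at least half violate the same condition. Among those, at least $cn$ are ten or more cells apart from each other. For the first condition the corresponding events are independent. For the second, each of the squares contains a cell on which $W_2$ or $-W_2$ exceeds $\tau/2$, and we apply \eqref{eq:high} with $u=e^{b^2/4}\tau/2-\mu_b\to\infty$. The number of choices made is at most $C^n$. So any $n$ cells are all bad with probability at most $\epsilon_b^n$, where $\epsilon_b\to0$.

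\emph{Conclusion.} The crossings of a good cell lie in $\{W^*>0\}$, and those of two good cells with a common side intersect. By the Peierls bound, we can fix $b$ such that the following has probability at least $1/2$ for all $s,t$: a chain in $\{W>0\}$ with steps less than $L$ joins the $5b\times5b$ squares around the cells of $s$ and $t$.

This event is increasing in $W$. So is the event that $W\geq2$ on one of these squares, which has a probability $c>0$. By Pitt's theorem, the right side of \eqref{eq:lower} is at least $c^2/2$.
\end{proof}

\section{Discussion}

For Mat\'ern and exponential correlations, non-ergodicity is a property of one particular extension of the extremal $t$ laws to the whole space. No number of replicates on a bounded region can distinguish the extremal $t$ process from a storm process with finite range. Every likelihood built from sites at mutual distance at most $L$ is exactly valid for that storm process, with the same parameters. The field $X$ does not depend on $\alpha$, so one construction serves all degrees of freedom, including Schlather's model. If $\rho$ is isotropic, a random rotation of the storms makes the version isotropic.

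The threshold lies between infinite differentiability and analyticity. Densities proportional to $\exp(-|\omega|^\gamma)$ give smooth fields for all $\gamma>0$. For $p\geq2$ they admit ergodic local versions for all $L$ exactly when $\gamma<1$. The Cauchy correlations $(1+|h|^2)^{-\gamma}$ with $\gamma>p/2$ fall under Theorem~\ref{th:threshold}(b).

This rigidity needs a continuum of sites. Suppose that the periodization $f_{\rm per}$ of $f$ over $2\pi\Z^p$ lies between two positive constants, as it does for the Gaussian correlation. With $w(\omega)=(1+|\omega|)^{-p-1}$, the density $f_{\rm per}\,w/w_{\rm per}$ is tempered, belongs to a continuous field, and gives the same correlations on $\Z^p$. By Theorem~\ref{th:range}, the gridded process has local versions with finite range.

The results have practical limits. A local version has the same tail dependence as the extremal $t$ process up to distance $L$, so it cannot repair a lack of fit inside that distance. Its range is necessarily enormous when $L$ is large compared with the correlation length. Corollary~\ref{cor:order} reduces the scale for composite likelihoods, but we have not optimized its exponent. The construction uses the zeros of the spectral function, and therefore does not pass to the Brown--Resnick limit.

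Several questions remain open. We do not know whether $I(f)<\infty$ alone gives a finite range, or whether $L^{-p}\log R(L)$ converges. We have not treated unbounded spectral densities. For other correlations with $I(f)=\infty$, inequality \eqref{eq:lower} and Lemma~\ref{lem:storm} relate the smallest window that excludes ergodicity to percolation of the $L$-clusters of $W$, and this window remains to be determined.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Bachmayr, M., Cohen, A., Migliorati, G. (2018). Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. \emph{J. Fourier Anal. Appl.} 24, 621--649.

Benjamini, I., Gurel-Gurevich, O., Peled, R. (2012). On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bogachev, V.I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

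Davison, A.C., Gholamrezaee, M.M. (2012). Geostatistics of extremes. \emph{Proc. R. Soc. A} 468, 581--608.

de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1194--1204.

Deheuvels, P. (1983). Point processes and multivariate extreme values. \emph{J. Multivariate Anal.} 13, 257--272.

Dombry, C., Kabluchko, Z. (2017). Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. \emph{Stochastic Process. Appl.} 127, 1763--1784.

Gneiting, T., \v{S}ev\v{c}\'ikov\'a, H., Percival, D.B., Schlather, M., Jiang, Y. (2006). Fast and exact simulation of large Gaussian lattice systems in $\R^2$: exploring the limits. \emph{J. Comput. Graph. Statist.} 15, 483--501.

Ingham, A.E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 29--32.

Kabluchko, Z. (2009). Spectral representations of sum- and max-stable processes. \emph{Extremes} 12, 401--424.

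Kabluchko, Z., Schlather, M. (2010). Ergodic properties of max-infinitely divisible processes. \emph{Stochastic Process. Appl.} 120, 281--295.

Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

Lupu, T. (2016). From loop clusters and random interlacements to the free field. \emph{Ann. Probab.} 44, 2117--2146.

Molchanov, S.A., Stepanov, A.K. (1983). Percolation in random fields I. \emph{Theoret. Math. Phys.} 55, 478--484.

Muirhead, S., Vanneuville, H. (2020). The sharp phase transition for level set percolation of smooth planar Gaussian fields. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 1358--1390.

Opitz, T. (2013). Extremal $t$ processes: Elliptical domain of attraction and a spectral representation. \emph{J. Multivariate Anal.} 122, 409--413.

Padoan, S.A., Ribatet, M., Sisson, S.A. (2010). Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.} 105, 263--277.

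Pitt, L.D. (1982). Positively correlated normal variables are associated. \emph{Ann. Probab.} 10, 496--499.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.

Schlather, M. (2002). Models for stationary max-stable random fields. \emph{Extremes} 5, 33--44.

Smith, R.L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

Strokorb, K., Ballani, F., Schlather, M. (2015). Tail correlation functions of max-stable processes. \emph{Extremes} 18, 241--271.

Wang, Y., Stoev, S.A. (2010). On the structure and representations of max-stable processes. \emph{Adv. in Appl. Probab.} 42, 855--877.

\endgroup
\end{document}
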